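# SHARP GROWTH CONDITIONS FOR THE SEMISMOOTH NEWTON FILTER METHOD IN NONCONVEX $l_1$-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method of Milzarek and Ulbrich for $l_1$-regularized problems accepts a Newton step if it passes a multidimensional filter and, in the nonconvex case, does not increase the objective too much. We determine how much increase can be permitted. Let a step be allowed to raise the objective by $\omega(t)$, where $t$ is the $l_1$-norm of the new residual and $\omega$ is nondecreasing. Consider all bounded runs on all problems with a $C^s$ smooth part in dimension $n\ge2$. For $s\ge n$, all their accumulation points are stationary if and only if $\omega(0+)=0$. For $2\le s<n$, this holds if and only if $\int_0\omega(t)\,dt/t<\infty$. In particular, the filter alone is not enough. It fails for a cubic polynomial, with exact Newton steps and from an open set of initial points, although it suffices for almost every linear perturbation of any $C^2$ function. We also find the threshold slope of $\omega$ at zero for transition to superlinear convergence under a strong second order condition.

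**Key words.** $l_1$ optimization, semismooth Newton method, multidimensional filter, nonmonotone globalization, Dini condition, Sard's theorem

**AMS subject classifications.** 49M15, 65K05, 90C26

## 1. Introduction.

This paper is concerned with the uphill steps that a globalized Newton method can afford when it is applied to

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\mu\|x\|_1. \tag{1.1}$$

Here $\mu>0$, and $f:\mathbb R^n\to\mathbb R$ is of class $C^2$ and need not be convex.

Milzarek and Ulbrich [10] apply semismooth Newton steps [13] to an optimality condition $F(x)=0$ that depends on a parameter $\tau>0$. They test each trial point against a multidimensional filter and fall back on a shrinkage step if the test fails. For convex $f$, under their assumptions, this makes every accumulation point stationary. For nonconvex $f$, they additionally require one of two growth conditions, [10, (3.17), (3.18)]. These limit the increase of $\phi$ by the geometric mean of two consecutive residual norms or by a power greater than two of the new residual norm. We ask whether such conditions are needed at all and, if so, what their weakest form is.

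Filters go back to Fletcher and Leyffer [3], and the multidimensional version to Gould, Leyffer and Toint [5]. The closest negative result known to us is due to Gould, Sainvitu and Toint [6]. They exhibit a noncritical limit point of their filter trust-region method, using quadratic models chosen to produce prescribed steps. In our setting the steps are determined by $f$.

On the positive side, summable increases are a familiar device in nonmonotone line searches [8]. The stochastic semismooth Newton method in [11] combines them with power-type growth conditions similar to those of [10]. Other globalizations for nonconvex problems enforce descent of a merit function [4, 16, 18]. We are not aware of an earlier condition on the permitted increase that is both necessary and sufficient.

**1.1. Overview of the results.** We replace the two growth conditions by a single test that permits an increase of $\omega(\|F\|_1)$, with $F$ evaluated at the trial point. Throughout, $\omega:[0,\infty)\to[0,\infty]$ is nondecreasing and $\omega(0)=\lim_{t\downarrow0}\omega(t)$. The choice $\omega\equiv\infty$ leaves only the filter.

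We call $\omega$ *safe* for a class of functions if, for every $f$ in the class, every bounded infinite run has only stationary accumulation points. We call $\omega$ a *Dini function* if $\int_0^\delta\omega(t)\,dt/t<\infty$ for some $\delta>0$. For $n\ge2$ and every choice of the algorithmic parameters, we prove the following classification.

| Class of $f$ | $\omega$ is safe |
|---|---|
| quadratic polynomials | always |
| cubic polynomials, or $C^s$ with $n\le s\le\infty$ | if and only if $\omega(0)=0$ |
| $C^s$ with $2\le s<n$ | if and only if $\omega$ is a Dini function |

For example, a function that equals $1/\log(1/t)$ near zero is safe for $C^2$ problems in two variables, but not in three. The counterexamples use exact Newton steps with invertible matrices, and each works from an open set of initial points.

Fast local convergence imposes a bound from the other side. Under a strong second order condition, $\liminf_{t\downarrow0}\omega(t)/t>2\mu\tau$ guarantees transition to Newton steps. If $\limsup_{t\downarrow0}\omega(t)/t<2\mu\tau$, every Newton step can be rejected.

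Several ideas are borrowed. The use of Sard's theorem to exclude oscillating function values comes from stochastic approximation [1, 2]. Functions with an interval of critical values originate with Whitney [17], and fractal constructions have been used to produce pathological subgradient sequences in [14]. Our cubic has a singularity of the kind studied by Griewank and Osborne [7]. The local counterexample is a form of the Maratos effect [9].

**1.2. Organization and notation.** Section 2 collects facts on stationary points, and section 3 describes the method. Section 4 contains the convergence results and section 5 the matching counterexamples. Two auxiliary proofs are given in the appendix.

We write $g=\nabla f$, $H=\nabla^2f$ and $\|\cdot\|=\|\cdot\|_2$. For noninteger $s$, the class $C^s$ is the usual local Hölder class. The letters $c$ and $C$ denote positive constants that may change from line to line. References to [10] use the numbering of its preprint.

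## 2. Optimality Conditions.

Let $S_\nu(z)_i=\operatorname{sgn}(z_i)\max\{|z_i|-\nu,0\}$. For a fixed $\tau>0$, set

$$F(x):=\tfrac1\tau\big(x-S_{\tau\mu}(x-\tau g(x))\big),\qquad r(x):=\|F(x)\|_1 .$$

The map $F$ is locally Lipschitz. A point is stationary if and only if $F(x)=0$, that is, $g_i(x)=-\mu\operatorname{sgn}x_i$ for $x_i\ne0$ and $|g_i(x)|\le\mu$ for $x_i=0$. The values of $\phi$ at such points are called *stationary values*.

Let $\mathcal A(x):=\{i:|x_i-\tau g_i(x)|>\tau\mu\}$. The $i$-th row of the Newton matrix $M(x)$ is the $i$-th row of $H(x)$ if $i\in\mathcal A(x)$, and $e_i^T/\tau$ otherwise. If $M(x)$ is invertible, the trial point at $x$ is

$$\hat x:=x-M(x)^{-1}F(x).$$

For a stationary point $x^*$, put $\mathcal A_*:=\{i:|g_i(x^*)|=\mu\}$. We call $x^*$ *regular* if $H_{JJ}(x^*)$ is invertible whenever $\operatorname{supp}x^*\subset J\subset\mathcal A_*$.

**Lemma 2.1.**

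(i) *If $f\in C^n$, the stationary values form a null set.*

(ii) *For almost every $\xi\in\mathbb R^n$, all stationary points of the problem with smooth part $f(x)-\xi^Tx$ are regular.*

*Proof.* See Appendix A.1. ∎

**Lemma 2.2.** *Let $x^*$ be a regular stationary point. For $x$ near $x^*$, the matrix $M(x)$ is invertible, and*

$$c\|x-x^*\|\le r(x)\le C\|x-x^*\|,\qquad \|\hat x-x^*\|=o(\|x-x^*\|), \tag{2.1}$$

$$\phi(x)-\phi(x^*)\le2\mu\tau\,r(x)+O(r(x)^2). \tag{2.2}$$

*Proof.* See Appendix A.2. ∎

## 3. A Semismooth Newton Method with a General Growth Test.

We fix $\beta,\gamma,\gamma_F\in(0,1)$ and nonempty index sets $I_1,\dots,I_p$ that cover $\{1,\dots,n\}$. All results hold for every such choice.

**3.1. Shrinkage Steps.** At a nonstationary point $x$, let

$$d=-\tau F(x),\qquad \Delta=g(x)^Td+\mu(\|x+d\|_1-\|x\|_1).$$

The shrinkage step leads to $x'=x+\sigma d$, where $\sigma$ is the largest number in $\{1,\beta,\beta^2,\dots\}$ with

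$$\phi(x+\sigma d)-\phi(x)\le\sigma\gamma\Delta. \tag{3.1}$$

**Lemma 3.1.** *Uniformly for $x$ in a bounded set,*

$$\phi(x')\le\phi(x)-c\,r(x)^2,\qquad\|x'-x\|\le\tau r(x),\qquad r(x')\le Cr(x).$$

*Proof.* By [10, Lemma 3.2], $\Delta\le-\|d\|^2/\tau$. Let $L$ bound $\|H\|$ on all segments $[x,x+d]$. Convexity of the norm gives $\phi(x+\sigma d)-\phi(x)\le\sigma\Delta+\frac L2\sigma^2\|d\|^2$. Hence the chosen step size is at least $\min\{1,2\beta(1-\gamma)/(\tau L)\}$, which proves the first estimate. The others follow from $\sigma\le1$ and the local Lipschitz continuity of $F$. ∎

**3.2. The Multidimensional Filter.** As in [10, (3.8), (3.11)], let $\theta_j(x):=\|F_{I_j}(x)\|/\sqrt{|I_j|}$. A point $x$ *passes* an entry $q\in\mathbb R^p_+$ if

$$\max_j\,(q_j-\theta_j(x))\ge\gamma_F\|\theta(x)\|_\infty. \tag{3.2}$$

It follows directly that

$$(1+\gamma_F)\|\theta(x)\|_\infty\le\|q\|_\infty\ \Longrightarrow\ x\text{ passes }q\ \Longrightarrow\ \gamma_F\|\theta(x)\|_\infty\le\|q\|_\infty. \tag{3.3}$$

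Since $n^{-3/2}r\le\|\theta\|_\infty\le r$, the constant $\kappa:=2n^{3/2}/\gamma_F$ satisfies

$$r(x)\le r(z)/\kappa\ \Longrightarrow\ x\text{ passes }\theta(z)\ \Longrightarrow\ r(x)\le\kappa\,r(z). \tag{3.4}$$

The filter forces the residuals of its entries to zero [10, Lemma 3.9]. We need a rate.

**Lemma 3.2.** *Let $z^0,z^1,\dots$ be nonstationary points such that $z^j$ passes $\theta(z^i)$ whenever $i<j$. Then $r(z^j)\le C\varrho^j$ for some $\varrho\in(0,1)$.*

*Proof.* Put $m_j=\|\theta(z^j)\|_\infty$ and fix $i$. By (3.3), all later entries lie in $[0,m_i/\gamma_F]^p$. By (3.2), those with $m_j>m_i/2$ have mutual $l_\infty$-distances greater than $\gamma_Fm_i/2$. There are therefore at most $P=\lceil2/\gamma_F^2\rceil^p$ of them, and one of the $P+1$ entries after the $i$-th has norm at most $m_i/2$. Iterating this and using (3.3) again, we obtain

$$m_j\le\gamma_F^{-1}\min_{i\le j}m_i\le\gamma_F^{-1}2^{-\lfloor j/(P+1)\rfloor}m_0.\qquad∎$$

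**3.3. The full algorithm.**

**Algorithm 1: Semismooth Newton filter method with growth function $\omega$**

0. Choose $x^0$. Set $\mathcal F=\{\theta(x^0)\}$, $R_0=\phi(x^0)$ and $k=0$.
1. If $F(x^k)=0$, stop.
2. Suppose that $M(x^k)$ is invertible, that $\hat x^k$ passes every entry of $\mathcal F$, and that
$$\phi(\hat x^k)\le R_k+\omega(r(\hat x^k)). \tag{3.5}$$
Then set $x^{k+1}=\hat x^k$ and $R_{k+1}=\max\{R_k,\phi(x^{k+1})\}$, and add $\theta(x^{k+1})$ to $\mathcal F$.
3. Otherwise, obtain $x^{k+1}$ by a shrinkage step and set $R_{k+1}=\phi(x^{k+1})$.
4. Increase $k$ by one and return to step 1.

The reference value $R_k\ge\phi(x^k)$ dominates both reference values used in [10]. All results below also hold, with the same proofs, if one takes $R_k=\phi(x^k)$ throughout. Iterates produced in step 2 are called *Newton iterates*.

## 4. Convergence Analysis.

**4.1. Global Convergence.** Comparing sums with integrals shows that, for any $C>0$ and $\varrho\in(0,1)$,

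$$\omega\text{ is a Dini function}\iff\sum_{j\ge j_0}\omega(C\varrho^j)<\infty\ \text{ for some }j_0. \tag{4.1}$$

**Theorem 4.1.** *Let $(x^k)$ be a bounded infinite run of Algorithm 1, and suppose that one of the following holds:*

(i) *$\omega$ is a Dini function;*

(ii) *$\omega(0)=0$, and the set of stationary values contains no nontrivial interval;*

(iii) *only finitely many Newton steps are accepted.*

*Then $F(x^k)\to0$.*

*Proof.* We first show that the bounded sequence $(R_k)$ converges. A shrinkage step decreases $R_k$, and a Newton step increases it by at most $\omega(r(x^{k+1}))$. In case (iii), the sequence is eventually monotone. In case (i), Lemma 3.2 and (4.1) show that the increases are summable.

In case (ii), suppose that $\liminf R_k<a<\limsup R_k$. Then $R_k\le a<R_{k+1}$ for infinitely many $k$. Each of these steps is a Newton step with $R_{k+1}=\phi(x^{k+1})$, so

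$$a<\phi(x^{k+1})\le a+\omega(r(x^{k+1})).$$

By Lemma 3.2, every accumulation point of these iterates is stationary and has value $a$. Thus every number strictly between $\liminf R_k$ and $\limsup R_k$ is a stationary value, which is a contradiction.

Now let $x^{k+1}$ result from a shrinkage step. Lemma 3.1 gives

$$r(x^{k+1})^2\le Cr(x^k)^2\le C(R_k-R_{k+1})\to0.$$

The Newton iterates are covered by Lemma 3.2. ∎

**Remark 4.2.** The proof does not use how the trial points are computed, nor that admissible ones are always accepted. On a bounded run, and from the first shrinkage step on, each growth condition of [10] implies (3.5) with $\omega(t)=C\sqrt t+\alpha_2t^{2+\alpha_3}$. Thus case (i) contains the nonconvex part of [10, Theorem 4.2] for functions defined on $\mathbb R^n$.

For quadratic and for generic problems, no growth test is needed.

**Proposition 4.3.**

(i) *Every $\omega$ is safe for quadratic polynomials.*

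(ii) *Let $f\in C^2$. For almost every $\xi\in\mathbb R^n$, every $\omega$ is safe for $f(x)-\xi^Tx$.*

*Proof.* (i): The trial point depends only on the sign pattern of $S_{\tau\mu}(x-\tau g(x))$, and no nonstationary point passes its own entry. Hence Theorem 4.1(iii) applies.

(ii): By Lemma 2.1, we may assume that all stationary points are regular. By (2.1) they are isolated, so there are at most countably many. In view of Theorem 4.1, it remains to consider $\omega(0)>0$ and a bounded run with infinitely many Newton iterates. These accumulate at a stationary point $x^*$.

Let $x^k$ be a Newton iterate sufficiently close to $x^*$. By (3.4), $r(x^k)\le\kappa r(z)$ for every point $z$ represented in the filter. By (2.1) and continuity of $\phi$,

$$r(\hat x^k)\le r(x^k)/\kappa^2,\qquad\|\hat x^k-x^*\|\le\tfrac12\|x^k-x^*\|,\qquad\phi(\hat x^k)-\phi(x^k)\le\omega(0).$$

So $\hat x^k$ is accepted, and induction gives $x^k\to x^*$. ∎

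**4.2. Fast Local Convergence.** We use the second order condition of [10].

**Assumption (D).** The matrix $H_{\mathcal A_*\mathcal A_*}(x^*)$ is positive definite.

A stationary point that satisfies (D) is regular. It is also a strict local minimizer [10, Lemma 4.6].

**Theorem 4.4.** *Let $\liminf_{t\downarrow0}\omega(t)/t>2\mu\tau$. Suppose that an infinite run satisfies $F(x^k)\to0$ and has an accumulation point $x^*$ with (D). Then all but finitely many steps are Newton steps, and $x^k\to x^*$ q-superlinearly.*

*Proof.* Choose a ball around $x^*$ on which Lemma 2.2 applies. If $x^k$ lies in it, then either kind of step gives $\|x^{k+1}-x^*\|\le Cr(x^k)$. Since $r(x^k)\to0$, the iterates eventually stay in the ball and converge to $x^*$.

For large $k$, we have $R_k\ge\phi(x^k)\ge\phi(x^*)$. Thus (2.2) yields

$$\phi(\hat x^k)-R_k\le2\mu\tau\,r(\hat x^k)+O(r(\hat x^k)^2)\le\omega(r(\hat x^k)).$$

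For the filter we argue as in [10, Theorem 4.8]. There are infinitely many $k$ with $r(x^k)=\min_{i\le k}r(x^i)$. If such an index is large, (2.1) gives $r(\hat x^k)\le r(x^k)/\kappa$. By (3.4), the step is accepted, and $k+1$ is an index of the same kind. The rate follows from (2.1). ∎

## 5. Counterexamples.

**5.1. Reduction to smooth problems.** Let $h\in C^2(\mathbb R^n)$, let $X$ be a bounded set, and let $e=(1,\dots,1)^T$. For large $\Lambda$, define

$$f(x):=\tfrac1\tau h(x-\Lambda e)-\mu e^Tx.$$

On $X+\Lambda e$, both $x$ and $x-\nabla h(x-\Lambda e)$ are positive. There, up to the translation, $\phi=h/\tau$, $F=\nabla h/\tau$ and $M=\nabla^2h/\tau$.

As long as the iterates and trial points stay in this set, Algorithm 1 takes ordinary Newton steps for $h$ and gradient steps with $d=-\nabla h(x)$. The full gradient step is accepted if

$$h(x+d)-h(x)\le-\gamma\|d\|^2. \tag{5.1}$$

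The filter test is positively homogeneous, so we may compute $\theta$ from $\nabla h$. The growth test (3.5) holds whenever

$$h(\hat x)-h(x)\le\tilde\omega(\|\nabla h(\hat x)\|_1),\qquad\text{where }\tilde\omega(t):=\tau\omega(t/\tau). \tag{5.2}$$

In the next two subsections it therefore suffices to construct $h$ with bounded iterates and trial points. Multiplying $f$ by a smooth cutoff function that equals one on a large ball leaves the runs unchanged. It makes $\phi$ coercive and $H$ bounded, so the failures also occur under the assumptions (B1), (B2) and (C) of [10].

**5.2. A cubic polynomial.** In the first example, the gradient steps leave a degenerate saddle point. The filter rejects every Newton step until the iterate has moved a fixed distance away. It then accepts a step that leads back to the saddle.

**Theorem 5.1.** *Let $n\ge2$ and $\omega(0)>0$. There are a polynomial $f$ of degree three and a nonempty open set of initial points from which every run is bounded, has invertible Newton matrices, and has a nonstationary accumulation point.*

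*Proof.* For $x=(u,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, let

$$h(x)=uy^2-\tfrac12u^2+\tfrac12\|z\|^2 .$$

We disregard the growth test until the end of the proof. For $u>0$ the Hessian is invertible, because its $(u,y)$-block has determinant $-2(u+2y^2)$. Solving the Newton system gives, with $\eta:=y^2/(u+2y^2)$,

$$\hat x=\big((1-2\eta)y^2,\ (1-\eta)y,\ 0\big),\qquad\nabla h(\hat x)=\big(\eta^2y^2,\ 2(1-2\eta)(1-\eta)y^3,\ 0\big). \tag{5.3}$$

Let $\vartheta\ne0$ be the filter value of the residual $e_2$, and let $u_*:=\frac1{13}\log(1+\gamma_F/2)$. For $u\ge u_*$ and small $y>0$, we have $\eta=O(y^2)$ and hence

$$\theta(\hat x)=2y^3\vartheta+O(y^5). \tag{5.4}$$

Call an iterate $(U,Y,z)$ a *departure point* if

- $u_*\le U\le\frac12$ and $0<Y<\bar Y$;
- its Newton step is accepted;
- after that step, all filter entries have $l_\infty$-norm at least $Y^3\|\vartheta\|_\infty$.

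We claim that, for sufficiently small $\bar Y$, every departure point is followed by another one $(U',Y',0)$ with

$$Y'^3<Y^3/(1+\gamma_F/2).$$

All asymptotic notation below refers to $Y\to0$ and is uniform in $U$.

*Step 1: The gradient steps.* Let $(u_0,y_0,0)$ be the accepted Newton iterate. Consider the sequence of full gradient steps that starts there, and put $v_k=u_k-y_k^2$. Then

$$u_{k+1}=u_k+v_k,\qquad y_{k+1}=(1-2u_k)y_k,\qquad v_{k+1}=2v_k+4u_k(1-u_k)y_k^2 .$$

By (5.3), $u_0=(1+o(1))Y^2$, $y_0=(1-o(1))Y$ and $v_0=O(Y^6)$. Hence $v_1=(4+o(1))Y^4$.

Let $K$ be the first index with $u_K\ge\frac14$. By induction, $u_k>0$, $0<y_k\le Y$ and $v_k\ge2^{k-1}v_1$ for $1\le k\le K$. Thus $K=O(\log(1/Y))$ and $u_K<\frac12$. For $k\le K$, it follows that

$$\sum_{i<k}u_i=u_k-u_0+\sum_{i<k}y_i^2=u_k+o(1).$$

Since $2u\le-\log(1-2u)\le4u$ on $[0,\frac14]$, we obtain

$$2u_k-o(1)\le\log(Y/y_k)\le4u_k+o(1),\qquad k\le K. \tag{5.5}$$

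These steps satisfy (5.1). Indeed, drop the index $k<K$ and write $d=(v,w,0)$ with $w=-2uy$. Then

$$h(x+d)-h(x)+\|d\|^2=-\tfrac12v^2+2yvw+(2v+y^2)w^2\le(5y^2+4w^2)w^2\le6Y^2\|d\|^2 .$$

Here we used $2yvw\le\frac14v^2+4y^2w^2$, $2vw^2\le\frac14v^2+4w^4$ and $4w^2\le y^2$. It suffices to take $6\bar Y^2\le1-\gamma$.

*Step 2: Early Newton steps are rejected.* The newest filter entry is $q=2Y^3\vartheta+O(Y^5)$. Suppose that $k\le K$ and $y_k^3\ge Y^3/(1+\gamma_F/2)$. Let $\eta$ and $\hat x$ belong to $(u_k,y_k,0)$.

If $\eta\ge Y^{1/4}$, the first component of $\nabla h(\hat x)$ is at least $cY^{5/2}$. By (3.3), $\hat x$ does not pass $q$.

If $\eta<Y^{1/4}$, then (5.3) gives $\theta(\hat x)\ge(2-o(1))y_k^3\vartheta$ componentwise. Consequently,

$$\max_j\,(q_j-\theta_j(\hat x))\le2(Y^3-y_k^3)\|\vartheta\|_\infty+o(Y^3)\le(\gamma_F+o(1))y_k^3\|\vartheta\|_\infty<\gamma_F\|\theta(\hat x)\|_\infty ,$$

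and again $\hat x$ does not pass $q$.

Thus a Newton step can be accepted only if $y_k^3<Y^3/(1+\gamma_F/2)$. By (5.5), this forces $u_k\ge u_*$.

*Step 3: Some Newton step is accepted.* Suppose that none is accepted before the index $K$. By (5.5), $y_K^3\le(e^{-3/2}+o(1))Y^3$. Since $4e^{-3/2}<1$, (5.4) shows that the trial point at the index $K$ satisfies $2\|\theta(\hat x)\|_\infty\le Y^3\|\vartheta\|_\infty$. By (3.3), it passes all entries.

Let $(U',Y',0)$ be the point from which the next Newton step is accepted. By Step 2 and (5.4), it is a departure point with the required decrease of $Y$. This proves the claim.

*Step 4: Conclusion.* Take any $x^0=(U,Y,z)$ with $\frac14<U<\frac12$, $0<Y<\bar Y$ and $\|z\|<1$. The norm of $\theta(x^0)$ is bounded away from zero, so (5.4) shows that $x^0$ is a departure point. The run therefore has infinitely many departure points. They accumulate at some $(u,0,0)$ with $u\ge u_*$, where $\nabla h=-ue_1\ne0$. All iterates and trial points stay in a fixed bounded set.

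Finally, each accepted step raises $h$ by at most one. Replace $h$ by $\delta^2h(\cdot/\delta)$ with $0<\delta^2\le\tilde\omega(0)$. This only rescales the run, and every accepted step now satisfies (5.2). ∎

For $p=1$, the filter simply demands that the residual norm fall by the factor $1/(1+\gamma_F)$ relative to the last accepted Newton iterate. Theorem 5.1 thus applies to this simpler safeguard as well.

**5.3. Failure of the Dini condition.** If $\omega(0)=0$, the proof of Theorem 4.1 shows that a failing run must climb through an interval of stationary values in ever smaller Newton steps. We now construct such a run.

**Theorem 5.2.** *Let $2\le s<n$, and suppose that $\omega$ is not a Dini function. There are $f\in C^s$ and a nonempty open set of initial points from which every run is bounded, has invertible Newton matrices, and has a nonstationary accumulation point.*

*Proof. Step 1: A staircase.* Let $N=2^n$ and $Q=[-1,1]^n$. Choose $\lambda<\frac12$ with $N\lambda^s>1$, which is possible because $s<n$. Enumerate $\{\pm\frac12\}^n$ as $c_0,\dots,c_{N-1}$, and let $\Sigma_i(x)=c_i+\lambda x$.

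The cubes $\Sigma_i(Q)$ are disjoint, lie in the interior of $Q$, and miss a closed ball $B\subset Q$ centered at zero. Choose $\zeta\in C^\infty$, supported in the interior of $Q$, with $\zeta=0$ on $B$ and $\zeta=i/N$ on $\Sigma_i(Q)$. For a word $w\in\{0,\dots,N-1\}^m$, let $\Sigma_w=\Sigma_{w_1}\circ\dots\circ\Sigma_{w_m}$. Define

$$W:=\sum_{m\ge0}N^{-m}\sum_{|w|=m}\zeta\circ\Sigma_w^{-1}.$$

For fixed $m$, the summands have disjoint supports. The $m$-th term therefore has $C^s$-norm $O((N\lambda^s)^{-m})$, and $W\in C^s$. The balls $\Sigma_w(B)$ are pairwise disjoint, and

$$W=\sum_{i=1}^{|w|}w_iN^{-i}\quad\text{on }\Sigma_w(B). \tag{5.6}$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Choose $h_0\in C^\infty(\mathbb R)$ with $h_0(t)=-t^3/3$ for $t\le1$ and $h_0(t)=-2$ for $t\ge\frac32$. The function $h$ will be a smooth perturbation of

$$h_*(x):=h_0(t)+4W(x-5e_1).$$

*Step 2: The itinerary.* Let $\epsilon_j=(4\kappa)^{-j}$, and fix $j_0\ge2$ with $9\epsilon_{j_0}<\gamma_F$. Put

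$$m_j=\lceil2\log_Nj\rceil,\qquad\delta_j=\tfrac14\min\{1,\tilde\omega(\epsilon_j)\}.$$

By (4.1), $\sum_j\delta_j=\infty$.

We classify the indices $j\ge j_0$ and assign levels $\ell_j\in[0,1)$ to them. The index $j_0$ is a *stair index* with $\ell_{j_0}=\frac34$. For $j>j_0$:

- If $\ell_{j-1}\ge\frac12$, then $j$ is a *descent index* and $\ell_j=0$.
- Otherwise, $j$ is a stair index, and $\ell_j$ is the largest multiple of $N^{-m_j}$ not exceeding $\ell_{j-1}+\delta_j$.

In the second case, $\ell_j\ge\ell_{j-1}+\delta_j-j^{-2}$. Since the levels are bounded, there are infinitely many descent indices.

Next we define an arrival point $a_j$, a departure point $b_j$, and a ball $U_j$ centered at $b_j$. Fix pairwise disjoint balls $B_j\subset B$. Fix also pairwise disjoint balls $D_j\subset\mathbb R^{n-1}$ with centers $y_j\to0$. All of these can be given radii between $cj^{-2}$ and $\frac14$.

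For a stair index, let $w$ be the word of length $m_j$ whose value in (5.6) is $\ell_j$. Set $U_j=5e_1+\Sigma_w(B_j)$, and let $a_j=b_j$ be its center.

For a descent index, consider the map $T_j(t)=t+t^2+\epsilon_j$ on $[0,\infty)$. It is increasing and satisfies $T_j(t)\ge t+\epsilon_j$. Hence the backward orbit of $1$ contains a point $t_j\in[\epsilon_j,T_j(\epsilon_j))\subset[\epsilon_j,3\epsilon_j]$. Set

$$a_j=(t_j,y_j),\qquad b_j=(T_j(1),y_j)=(2+\epsilon_j,y_j),$$

and give $U_j$ the radius of $D_j$.

The balls $U_j$ are pairwise disjoint. Their radii are at least $cj^{-3}$, because $\lambda>N^{-1/2}$. Moreover, $a_{j+1}\notin U_j$, and $h_*=-2+4\ell_j$ on $U_j$.

*Step 3: The function.* For every $j\ge j_0$, add to $h_*$ the term

$$\chi_j(x)\,\frac{\epsilon_j}{2\|b_j-a_{j+1}\|_1}\Big(\|x-a_{j+1}\|^2-\|b_j-a_{j+1}\|^2\Big). \tag{5.7}$$

Here $\chi_j$ is a cutoff function that is supported in $U_j$ and equals one near $b_j$. For every descent index, add also

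$$\chi(t)\psi_j(y)\,\epsilon_j\big(\tfrac12\|y-y_j\|^2-t\big). \tag{5.8}$$

Here $\chi$ is supported in $(-2,\frac32)$ and equals one near $[-1,1]$, while $\psi_j$ is supported in $D_j$ and equals one near $y_j$.

We take $\chi_j$ and $\psi_j$ to be rescaled copies of fixed smooth functions. Every $C^k$-norm of (5.7) and (5.8) is then at most $\epsilon_j$ times a polynomial in $j$. So the added terms sum to a $C^\infty$ function, and the resulting function $h$ is of class $C^s$.

The supports of the added terms are disjoint. This yields the following facts.

(a) $h(b_j)=-2+4\ell_j$ and $\|\nabla h(b_j)\|_1=\epsilon_j$. Near $b_j$, the Hessian is a positive multiple of the identity and the trial point is exactly $a_{j+1}$.

(b) For a descent index and $|t|\le1$,
$$h(t,y_j)=-\tfrac13t^3-\epsilon_jt,\qquad\nabla h(t,y_j)=-(t^2+\epsilon_j)e_1,\qquad\nabla^2h(t,y_j)=\operatorname{diag}(-2t,\epsilon_jI).$$

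In particular, $\epsilon_j\le\|\nabla h(a_j)\|_1\le2\epsilon_j$ for all $j$.

*Step 4: The run.* Start in a small neighborhood of $b_{j_0}$. We show by induction that the Newton iterates are exactly $a_{j_0+1},a_{j_0+2},\dots$

Suppose that the current iterate is $b_j$, or the initial point if $j=j_0$. By (a), the trial point is $a_{j+1}$. Every point represented in the filter has $\|\nabla h\|_1\ge\epsilon_j/2$, whereas $\|\nabla h(a_{j+1})\|_1\le\epsilon_j/(2\kappa)$. So $a_{j+1}$ passes the filter by (3.4).

It also satisfies (5.2). If $j+1$ is a stair index, then

$$h(a_{j+1})-h(b_j)=4(\ell_{j+1}-\ell_j)\le\tilde\omega(\epsilon_{j+1}).$$

If $j+1$ is a descent index, then $h(a_{j+1})<0\le h(b_j)$. The latter case covers the first step, since $h$ is close to $1$ at the initial point. Thus $a_{j+1}$ is accepted.

It remains to show that, for a descent index $j$, the run moves from $a_j$ to $b_j$ by gradient steps. Let the iterate be $(t,y_j)$, where $t\le1$ lies on the forward orbit of $t_j$ under $T_j$. By (b), the Hessian is invertible and the trial point is $(\hat t,y_j)$ with

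$$\hat t=\frac{t^2-\epsilon_j}{2t}\in[-\tfrac12,\tfrac12].$$

Its filter value is $\nu\,\theta(a_j)$, where

$$\nu=\frac{\hat t^2+\epsilon_j}{t_j^2+\epsilon_j}\ge\frac1{1+9\epsilon_j}>\frac1{1+\gamma_F}.$$

By (3.2), it does not pass $\theta(a_j)$, and a gradient step is taken.

The full gradient step leads to $(T_j(t),y_j)$. If $t<1$, then $T_j(t)\le1$, and (5.1) holds because $h(\cdot,y_j)$ is concave on $[0,1]$. If $t=1$, the step leads to $b_j$, and (5.1) follows from

$$h(b_j)-h(1,y_j)=-\tfrac53+\epsilon_j\le-(1+\epsilon_j)^2 .$$

This completes the induction.

All iterates and trial points lie in a fixed bounded set. The run visits $(1,y_j)$ for every descent index $j$. Hence it accumulates at $(1,0)$, where $\nabla h=-e_1\ne0$. ∎

**5.4. Failure of fast local convergence.** The constant in Theorem 4.4 cannot be lowered.

**Theorem 5.3.** *Let $\limsup_{t\downarrow0}\omega(t)/t<2\mu\tau$. There are a cubic polynomial $f$ and a run that converges to a stationary point with (D), accepts no Newton step, and does not converge superlinearly.*

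*Proof.* It suffices to treat $n=1$, since further variables on which $f$ does not depend stay at zero. For $b>0$, let

$$f(x)=-\mu x+\frac{3x^2-2bx^3}{12\tau}.$$

Then $x^*=0$ is stationary and satisfies (D). For small $x>0$,

$$F(x)=\frac{x-bx^2}{2\tau},\qquad\hat x=-\frac{bx^2}{1-2bx},\qquad F(\hat x)=\frac{\hat x}\tau .$$

Moreover, $\phi(x)=x^2/(4\tau)+O(x^3)$ and $\phi(\hat x)=2\mu|\hat x|+O(x^4)$. Therefore

$$\lim_{x\downarrow0}\frac{\phi(\hat x)-\phi(x)}{r(\hat x)}=2\mu\tau-\frac1{4b}.$$

Choose $b$ so large that this limit exceeds $\limsup_{t\downarrow0}\omega(t)/t$, and start at a small $x^0>0$. By induction, $R_k=\phi(x^k)$, the test (3.5) fails, and the shrinkage step gives $x^k/2\le x^{k+1}<x^k$. By Theorem 4.1(iii), the limit is stationary and hence equals zero. ∎

**5.5. The classification.** We can now state the main result.

**Theorem 5.4.** *Let $n\ge2$.*

(i) *For the class $C^s$ with $n\le s\le\infty$, and for the class of cubic polynomials, $\omega$ is safe if and only if $\omega(0)=0$.*

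(ii) *For the class $C^s$ with $2\le s<n$, $\omega$ is safe if and only if it is a Dini function.*

*Proof.* Part (i) follows from Lemma 2.1(i), Theorem 4.1(ii) and Theorem 5.1. Part (ii) follows from Theorem 4.1(i) and Theorem 5.2. ∎

## 6. Conclusions.

In the nonconvex case, the filter method of [10] needs a growth test already for cubic polynomials in two variables. The test can, however, be far weaker than the original one. For $C^n$ functions, any tolerance that vanishes with the residual makes all accumulation points of bounded runs stationary. For $C^s$ functions with $2\le s<n$, the Dini condition is the exact requirement. Every Dini function whose lower slope at zero exceeds $2\mu\tau$ also preserves superlinear convergence under (D).

We have not decided whether $\omega(0)=0$ is necessary for $n=1$, or what happens at the borderline slope $2\mu\tau$. Theorem 4.1 covers regularized and inexact Newton steps, but the counterexamples are proved only for exact ones.

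## Appendix.

**A.1. Proof of Lemma 2.1.** For $J\subset\{1,\dots,n\}$ and $\varsigma\in\{\pm1\}^J$, define $\phi_{J,\varsigma}(z)=f(z,0)+\mu\varsigma^Tz$ on $\mathbb R^J$. Let $x^*$ be stationary with $\operatorname{supp}x^*\subset J\subset\mathcal A_*$, and put $\varsigma=-\operatorname{sgn}g_J(x^*)$. Then $x^*_J$ is a critical point of $\phi_{J,\varsigma}$ with value $\phi(x^*)$ and Hessian $H_{JJ}(x^*)$.

(i): The critical values of a real $C^m$ function on $\mathbb R^m$ form a null set [12]. We apply this to the finitely many functions $\phi_{J,\varsigma}$.

(ii): The critical values of a $C^1$ map from $\mathbb R^m$ to $\mathbb R^m$ form a null set [15]. So for almost every $\xi$, the vector $\xi_J$ is a regular value of $\nabla\phi_{J,\varsigma}$ for all $J\neq\emptyset$ and all $\varsigma$. For a stationary point $x^*$ of the perturbed problem and any admissible $J$, the observation above gives $\nabla\phi_{J,\varsigma}(x_J^*)=\xi_J$ for some $\varsigma$. Hence $H_{JJ}(x^*)$ is invertible. ∎

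**A.2. Proof of Lemma 2.2.** By continuity, $\operatorname{supp}x^*\subset\mathcal A(x)\subset\mathcal A_*$ for $x$ near $x^*$. The matrix $M(x)$ is block triangular with diagonal blocks $H_{\mathcal A(x)\mathcal A(x)}(x)$ and $I/\tau$. It therefore has a uniformly bounded inverse.

Furthermore, $F_i(x)=g_i(x)-g_i(x^*)$ for $i\in\mathcal A(x)$, and $F_i(x)=(x_i-x_i^*)/\tau$ otherwise. Thus $F(x)=M(x)(x-x^*)+o(\|x-x^*\|)$, which gives (2.1).

For (2.2), the linear terms cancel on the support of $x^*$, so that

$$\phi(x)-\phi(x^*)=\sum_{i:\,x_i^*=0}\big(g_i(x^*)x_i+\mu|x_i|\big)+O(\|x-x^*\|^2).$$

Consider a summand with $x_i>0$; the case $x_i<0$ is symmetric. It vanishes if $g_i(x^*)=-\mu$. Otherwise, $x_i-\tau g_i(x)<\tau\mu$ for $x$ near $x^*$. Then $S_{\tau\mu}(x-\tau g(x))_i\le0$, and hence $\tau F_i(x)\ge x_i$. The summand is therefore at most $2\mu x_i\le2\mu\tau|F_i(x)|$. Summing over $i$ and using (2.1) completes the proof. ∎
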